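# Multivariate Extremes from Aggregated Data When the Number of Observations Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a random number $N$ of independent copies of a random vector $\mathbf X$ is summarized by a total and a componentwise maximum, and that $N$ is unobserved and has an unknown law. We prove that the joint law of the two summaries determines the laws of both $N$ and $\mathbf X$, the only exception being $\mathbf X=\mathbf 0$. If one component of $\mathbf X$ is positive, the separate laws of the summaries suffice, and the inverse generating function of $N$ is the fixation probability of a Markov chain built from them. The empirical version of this chain yields an estimator without tuning parameters. We derive its rate of convergence, a lower bound for independent samples of totals and maxima, and a functional central limit theorem. For a wide class of heavy-tailed counts, the resulting estimator of the Pickands function of $\mathbf X$ attains the rate that is minimax when the counts are observed.

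**MSC:** Primary 62G32, 62G05, 62E10; secondary 62G20, 60G70.

**Keywords:** Aggregated data, Decompounding, Extremal dependence, Identifiability, Inverse problem, Pickands dependence function.

## 1. Introduction and background

Multivariate extreme-value methods assess how likely it is that several quantities are large together. They presuppose individual observations, whereas many archives keep only a total and a maximum for each period. We ask what these summaries reveal about the individual observations when nothing is known about their number.

We first fix some notation. Maxima and inequalities between vectors are componentwise. We write $\|\cdot\|_\infty$ for the supremum norm, $f^{\leftarrow}$ for the left-continuous inverse, $\rightsquigarrow$ for weak convergence and $\mathcal S_d$ for the unit simplex in $\mathbb R^d$. Throughout, $Z,Z_1,Z_2,\dots$ are standard exponential variables, independent of each other and of everything else.

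Let $\mathbf X=(X^{(1)},\dots,X^{(d)})$ have distribution function $F_{\mathbf X}$. Suppose for the moment that $F_{\mathbf X}$ has continuous margins and copula $C_{\mathbf X}$, and belongs to the domain of attraction of a max-stable law $G$, written $F_{\mathbf X}\in\mathcal D(G)$. Then, uniformly in $\mathbf t\in\mathcal S_d$,
$$
A_w(\mathbf t):=-w^{-1}\ln C_{\mathbf X}(e^{-wt_1},\dots,e^{-wt_d})\to A(\mathbf t),\qquad w\downarrow0. \tag{1.1}
$$
The limit $A$ is the Pickands function of $G$, and it describes the extremal dependence of $\mathbf X$.

Let $\mathbf X_1,\mathbf X_2,\dots$ be independent and identically distributed (iid) copies of $\mathbf X$, and let $N\in\{1,2,\dots\}$ be independent of them. The aggregated data are
$$
\mathbf S=\mathbf X_1+\dots+\mathbf X_N,\qquad \mathbf M=\max(\mathbf X_1,\dots,\mathbf X_N).
$$
The generating function $g(u)=\mathbb Eu^N$ is a convex increasing bijection of $[0,1]$. We denote its inverse by $\phi$, so that
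$$
F_{\mathbf M}=g\circ F_{\mathbf X},\qquad F_{\mathbf X}=\phi\circ F_{\mathbf M}. \tag{1.2}
$$

Hashorva, Padoan and Rizzelli (2021) showed that aggregation can change the extremal dependence. If the tail of $N$ is regularly varying with index $-\alpha\in(-1,0)$, the attractor of $\mathbf M$ is $G_\alpha=\exp\{-(-\ln G)^\alpha\}$. They posed the inverse problem of recovering $A$, and solved it by estimating $\alpha$ from observed counts. Their large-sample theory concerns data drawn exactly from the limit law. Estimation from threshold exceedances and the use of totals are among the problems they leave open.

Without the counts there is an obstruction. The pairs $(g_1\circ g_2,F_{\mathbf X})$ and $(g_1,g_2\circ F_{\mathbf X})$ give the same law of $\mathbf M$, and any law of $\mathbf M$ can be explained by $N=1$. The same holds for $\mathbf S$. Accordingly, inference from random maxima uses observed counts (Boyles and Samaniego, 1986). Inference from random sums, known as decompounding, takes the law of $N$ to be Poisson or known (Buchmann and Grübel, 2003; Bøgsted and Pitts, 2010; Belomestny, Morozova and Panov, 2024). The closest results with an unknown count come from auction theory. They use two order statistics (Song, 2004) or the restrictions imposed by equilibrium bidding (Guerre and Luo, 2019).

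Our first aim is to show that the obstruction disappears when totals and maxima are combined. This requires no condition on moments, tails, smoothness or support. For positive data the problem, although nonlinear in $(g,F_{\mathbf X})$, reduces to a linear equation for $\phi$ with an explicit solution. To our knowledge, neither fact has been noticed before.

Our second aim is inference. We estimate $\phi$, $F_{\mathbf X}$ and $A$ without counts, from data that follow the aggregation model itself rather than its limit.

Section 2 gives the identification theorem and the inversion formula. Section 3 treats the estimation of $\phi$ and $F_{\mathbf X}$, and Section 4 that of $A$. Section 5 discusses applications and open questions. All proofs are in the Appendix.

## 2. Main results

Only one component of the total is needed, and we take it to be the first. Write $X$, $S$ and $M$ for the first components of $\mathbf X$, $\mathbf S$ and $\mathbf M$. Let $F$ and $H=g\circ F$ be the distribution functions of $X$ and $M$.

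### 2.1. Identification

**Theorem 2.1.** *Let the laws of $N$ and $\mathbf X$ be arbitrary, subject only to $\mathbb P(X=0)<1$.*

1. *The joint law of $(S,\mathbf M)$ determines the laws of $N$ and $\mathbf X$.*
2. *If $X\ge0$, the separate laws of $S$ and $\mathbf M$ already determine them.*

The hypotheses on $X$ can be read off from $H$. Since the components can be relabelled, the law of $(\mathbf S,\mathbf M)$ identifies the model unless $\mathbf X=\mathbf 0$ almost surely. In that case it plainly does not.

**Remark 2.1.** One special case is elementary. If $X>0$ and $\mathbb P(N=1)>0$, the event $\{S=M\}$ singles out the blocks of size one. This device is unavailable when such blocks do not occur, or when totals and maxima come from different blocks. It also discards the large blocks, which contain most of the extremes when $N$ is heavy-tailed.

### 2.2. Representation of the law of $N$

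From now on, except in the proof of Theorem 2.1, assume $X>0$. The other components of $\mathbf X$ remain arbitrary. Set
$$
K(y)=\mathbb Ee^{-X/y}=\mathbb EF(yZ),\qquad J(y)=\mathbb Ee^{-S/y}=g(K(y)). \tag{2.1}
$$
Both functions extend to increasing homeomorphisms from $[0,\infty]$ onto $[0,1]$. Combining (1.2) and (2.1) eliminates $F$:
$$
\phi(J(y))=\mathbb E\,\phi(H(yZ)),\qquad y>0. \tag{2.2}
$$
This equation is linear in $\phi$, and its coefficients are observable. It says that $\phi$ is harmonic for the Markov chain on $[0,1]$ defined by
$$
V_0=v,\qquad V_i=H(\xi_i),\qquad \xi_i=Z_iJ^{-1}(V_{i-1}),\qquad i\geq1. \tag{2.3}
$$
Here $H(0)=0$ and $H(\infty)=1$, so the states $0$ and $1$ are absorbing.

**Theorem 2.2.** *For every $v\in[0,1]$, the chain (2.3) converges almost surely to $0$ or $1$, and*
$$
g^{-1}(v)=\mathbb P_v(V_i\to1).
$$
*Thus $\phi$ is the only continuous solution of (2.2) with $\phi(0)=0$ and $\phi(1)=1$. Moreover, $F_{\mathbf X}(\mathbf x)$ is the probability that the chain started at $F_{\mathbf M}(\mathbf x)$ converges to $1$.*

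### 2.3. Continuity of the inversion

The inversion is continuous on the whole model. In particular, tightness of the counts need not be assumed.

**Theorem 2.3.** *Let $(g_l,F_l)$, $l\ge1$, and $(g,F)$ be models with positive observations. If the laws of the total and of the maximum under $(g_l,F_l)$ converge weakly to those under $(g,F)$, then $\|g_l^{-1}-g^{-1}\|_\infty\to0$.*

**Corollary 2.4.** *There are estimators, based on $n$ iid copies of $S$ and $n$ iid copies of $\mathbf M$, that converge almost surely to the law of $N$ in total variation and to $F_{\mathbf X}$ uniformly. This holds for every law of $N$ and every law of $\mathbf X$ with $X>0$.*

## 3. Inferring the individual distribution

### 3.1. A plug-in estimator

Let $(S_i,\mathbf M_i)$, $i=1,\dots,n$, be iid, with $S_i$ distributed as $S$ and $\mathbf M_i$ as $\mathbf M$. The dependence between $S_i$ and $\mathbf M_i$ is arbitrary, so they may come from the same block or from independent blocks. Let $F_{\mathbf M,n}$ be the empirical distribution function of the maxima and $H_n$ its first margin, and set $J_n(y)=n^{-1}\sum_ie^{-S_i/y}$.

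Run (2.3) with $(H_n,J_n)$ in place of $(H,J)$. After one step the chain lives on $\{0,1/n,\dots,1\}$, and from each interior state it can jump to $0$ or $1$. Define
$$
\widehat\phi_n(v)=\mathbb P_v(\text{the empirical chain is absorbed at }1),\qquad \widehat F_{\mathbf X,n}=\widehat\phi_n\circ F_{\mathbf M,n},
$$
where the data are held fixed. The chain is monotone in $v$, so $\widehat\phi_n$ is nondecreasing.

To compute the estimator, let $M_{(1)}\le\dots\le M_{(n)}$ be the ordered first components of the maxima, and put $y_i=J_n^{-1}(i/n)$. Then $\widehat\phi_n(i/n)=\pi_1+\dots+\pi_i$, where $\pi$ is the unique solution of the linear system
$$
\sum_{j\le i}\pi_j=\sum_{j=1}^n\pi_je^{-M_{(j)}/y_i}\quad(1\le i<n),\qquad \sum_{j=1}^n\pi_j=1.
$$

### 3.2. Large-sample theory

Let $\ell(u)=\ln\{u/(1-u)\}\in[-\infty,\infty]$. For $\lambda\ge2$ and an integer $m\geq1$, let $\mathcal P(\lambda,m)$ be the class of models satisfying the following condition.

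**Condition 3.1.**

(i) $\ell(F(\lambda x))\ge\ell(F(x))+1$ for all $x>0$;

(ii) $|\ell(\phi(v))-\ell(\phi(v'))|\le\lambda|\ell(v)-\ell(v')|$ for all $v,v'\in(0,1)$;

(iii) $\mathbb P(N\le m)\ge1/\lambda$.

**Remark 3.1.** Part (i) holds for some $\lambda$ if, for some $t>1$ and with $0/0=0$,
$$
\limsup_{x\to\infty}\frac{1-F(tx)}{1-F(x)}<1,\qquad \limsup_{x\downarrow0}\frac{F(x/t)}{F(x)}<1.
$$
The first inequality holds in every max-domain of attraction. Atoms and infinite means are allowed. Part (ii) is equivalent to $u(1-u)g'(u)\ge g(u)\{1-g(u)\}/\lambda$. It holds for some $\lambda$ if $\mathbb EN<\infty$. By the Tauberian and monotone density theorems, it also holds if the tail of $N$ is regularly varying with negative index. This covers all the counts considered by Hashorva et al. (2021).

We call $\varepsilon_n$ a *lower bound* over a class if there is $c>0$ such that, for all large $n$, every estimator errs by at least $c\varepsilon_n$ with probability at least $1/4$ under some member of the class. Put
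$$
\delta_n=\begin{cases}n^{-1/2},&m=1,\\ n^{-1/2}\ln n,&m=2,\\ n^{-1/m},&m\ge3.\end{cases}
$$

**Theorem 3.1.**

1. *Uniformly over $\mathcal P(\lambda,m)$, and for each $\mathbf x\in\mathbb R^d$,*
$$
\|\widehat\phi_n-\phi\|_\infty=O_P(\delta_n),\qquad \widehat F_{\mathbf X,n}(\mathbf x)-F_{\mathbf X}(\mathbf x)=O_P(\delta_n).
$$
2. *Suppose that totals and maxima come from independent blocks and that $\lambda$ is large enough in terms of $m$. Then $n^{-1/\max(m,2)}$ is a lower bound over $\mathcal P(\lambda,m)$, both for $\phi(1/2)$ and for $F(1)$.*

For independent samples the estimator is therefore rate-optimal, up to a logarithm when $m=2$. The rate is governed by the smallest block size and not by the tail of $N$.

Let $(\mathbb B,\mathbb B_S)$ be the joint Gaussian limit of $\sqrt n(F_{\mathbf M,n}-F_{\mathbf M},J_n-J)$. When $m=1$, define
$$
\zeta(x)=\phi'(H(x))\{\mathbb B(x,\infty,\dots,\infty)-\mathbb B_S(J^{-1}(H(x)))\},
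$$
$$
\mathbb G(v)=\sum_{i\ge1}\mathbb E_v\zeta(\xi_i)-\phi'(v)\,\mathbb B_S(J^{-1}(v)),
$$
where $\mathbb E_v$ integrates over the chain (2.3) only.

**Theorem 3.2.** *Under Condition 3.1 with $m=1$, the series converges uniformly almost surely, and $\mathbb G$ is a continuous centred Gaussian process. In $\ell^\infty([0,1])$ and $\ell^\infty(\mathbb R^d)$ respectively,*
$$
\sqrt n(\widehat\phi_n-\phi)\rightsquigarrow\mathbb G,\qquad
\sqrt n(\widehat F_{\mathbf X,n}-F_{\mathbf X})\rightsquigarrow\mathbb G\circ F_{\mathbf M}+(\phi'\circ F_{\mathbf M})\,\mathbb B .
$$

## 4. Inferring the Pickands function

Assume that $F_{\mathbf X}$ has continuous margins. Let $\widehat F_{j,n}$ be the margins of $\widehat F_{\mathbf X,n}$. In view of (1.1), we set
$$
\widehat A_{w,n}(\mathbf t)=-w^{-1}\ln\widehat F_{\mathbf X,n}\bigl(\widehat F_{1,n}^{\leftarrow}(e^{-wt_1}),\dots,\widehat F_{d,n}^{\leftarrow}(e^{-wt_d})\bigr),\qquad\mathbf t\in\mathcal S_d .
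$$
The effective sample size is $k=n\{1-g(1-w)\}$. This is the expected number of blocks whose maximum in a given component exceeds the individual $(1-w)$-quantile.

**Theorem 4.1.** *Assume Condition 3.1, and let $w=w_n\to0$ with $k\to\infty$. For every $\eta\in(0,1/(2m))$,*
$$
\|\widehat A_{w,n}-A_w\|_\infty=O_P\bigl(k^{-1/2}+(n/k)^\eta\delta_n\bigr)=o_P(1).
$$
*The bound is uniform over subclasses of $\mathcal P(\lambda,m)$ on which $k\to\infty$ uniformly. In particular, $\widehat A_{w,n}$ is uniformly consistent for $A$ whenever $F_{\mathbf X}\in\mathcal D(G)$.*

Regular variation of the tail of $N$ is not required. For $m=1$ the bound reduces to $O_P(k^{-1/2})$.

For $\alpha\in(0,1]$ and $\rho>0$, let $\mathcal P(\lambda,m,\alpha,\rho)$ consist of the members of $\mathcal P(\lambda,m)$ that have continuous margins, lie in a domain of attraction and satisfy
$$
1-g(1-w)\ge w^\alpha/\lambda,\qquad \|A_w-A\|_\infty\le\lambda w^\rho,\qquad 0<w\le1/\lambda .
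$$
The first inequality always holds for $\alpha=1$. For $\alpha<1$ it holds, with a suitable $\lambda$, if $\mathbb P(N>y)$ is of order $y^{-\alpha}$.

**Theorem 4.2.** *Let $d\ge2$.*

1. *Assume $(m-2)\rho<\alpha$, which is automatic for $m\le2$, and take $w=n^{-1/(2\rho+\alpha)}$. Then, uniformly over $\mathcal P(\lambda,m,\alpha,\rho)$,*
$$
\|\widehat A_{w,n}-A\|_\infty=O_P\bigl(n^{-\rho/(2\rho+\alpha)}\bigr).
$$
2. *For $\lambda$ large enough in terms of $\alpha$, this rate is a lower bound over the same class. This remains true if $g$ is known and $n$ iid copies of $(N,S,\mathbf M)$ are observed.*

In this range, the totals of a single component replace the counts at no cost in rate. For $\alpha=1$ the exponent is the one found by Drees and Huang (1998) for unaggregated data. For $\alpha<1$ the rate is faster, because large blocks reach further into the tail.

## 5. Discussion

**Applications.** Catastrophe models commonly report two curves: the law of the annual total loss and the law of the largest loss of the year. Condition both on at least one loss occurring. In the collective risk model, Theorem 2.2 then recovers the severity law and the conditional frequency law, with no Poisson or other parametric assumption. In the Internet traffic example of Hashorva et al. (2021), the extremal dependence between flow size and duration can be estimated from their maxima and the total traffic volume, without counting flows.

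**Concluding remarks.** The optimal rate for $m=2$ is determined here only up to a logarithm. The lower bound in Theorem 3.1 concerns independent samples, and pairing the summaries may permit faster rates when $m\ge3$. We do not know the optimal rate for $A$ when $(m-2)\rho\ge\alpha$, nor whether part 2 of Theorem 2.1 extends to observations of both signs. The data-driven choice of $w$ and the finite-sample behaviour of the estimators have not been studied here.

## Appendix A: Proofs

### A.1. Proof of Theorem 2.1

#### A.1.1. A preliminary result

The next lemma adapts the classical fixation argument for the Wright–Fisher chain. Its analytic counterpart is the convergence of iterated Bernstein operators (Kelisky and Rivlin, 1967).

**Lemma A.1.** *Let $X\ge0$ and $p=F(0)<1$, so that $K$ in (2.1) is a homeomorphism from $[0,\infty]$ onto $[p,1]$. The chain $U_i=F(Z_iK^{-1}(U_{i-1}))$, with $U_0=u\in[p,1]$, converges almost surely to $p$ or $1$. The limit is $1$ with probability $(u-p)/(1-p)$. Every continuous $f$ on $[p,1]$ that satisfies $f(K(y))=\mathbb Ef(F(yZ))$ for all $y>0$ is affine.*

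*Proof.* By (2.1), $(U_i)$ is a bounded martingale, so it converges. Its conditional variance at the state $u$ is $\sigma^2(u)=\operatorname{Var}F(ZK^{-1}(u))$. This function is continuous on $(p,1)$. It is positive there, because $Z$ has a positive density and $F(0+)<F(\infty)$.

Orthogonality of the increments gives $\sum_i\mathbb E\sigma^2(U_i)\le1$. Hence $\sigma^2(U_i)\to0$ almost surely, and the limit lies in $\{p,1\}$. The limit has mean $u$, which determines its law. Finally, $f(U_i)$ is a bounded martingale, so $f(u)=\mathbb Ef(\lim U_i)$, and this is affine in $u$. ∎

#### A.1.2. Nonnegative observations

Let two models, with generating functions $g_1,g_2$ and first margins $F_1,F_2$, produce the same observable laws. Put $h=g_2^{-1}\circ g_1$. This is an increasing homeomorphism of $[0,1]$, real-analytic on $(0,1)$, and $F_2=h\circ F_1$.

It suffices to show that $h$ is affine on some interval. By analyticity $h$ is then the identity, so $g_1=g_2$, and (1.2) identifies $F_{\mathbf X}$.

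If $X\ge0$, equality of the laws of $S$ gives $K_2=h\circ K_1$. Therefore
$$
h(K_1(y))=K_2(y)=\mathbb EF_2(yZ)=\mathbb Eh(F_1(yZ)).
$$
By Lemma A.1, $h$ is affine on $[F_1(0),1]$. This proves part 2, and part 1 for $X\ge0$.

#### A.1.3. Observations with negative values

Suppose that the left endpoint $x_0\ge-\infty$, common to $F_1$ and $F_2$, is negative. If it is an atom, with masses $p_1$ and $p_2$, then in model $i$
$$
\mathbb P(M=x_0,S=jx_0)=\mathbb P(N=j)\,p_i^{\,j},\qquad j\geq1.
$$
Thus $g_1(p_1z)=g_2(p_2z)$ on $[0,1]$, that is, $h(p_1z)=p_2z$, and we are done.

Otherwise the set $\mathcal U=F_1(\mathbb R)\cap(0,1)$ accumulates at $0$. The function $Q=F_1^\leftarrow$ is negative near $0$. Put
$$
a(t,u)=\int_0^ue^{\mathrm itQ(v)}\,dv,\qquad b(t,u)=\int_0^ue^{\mathrm itQ(v)}h'(v)\,dv .
$$
For $u=F_1(x)$, computing $\mathbb E(e^{\mathrm itS};M\le x)$ in both models gives $g_1(a(t,u))=g_2(b(t,u))$.

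Fix $u_1<u_2$ in $\mathcal U$. The function $h$ extends holomorphically to a neighbourhood of $[u_1,u_2]$, where $g_2\circ h=g_1$. Also, $g_2$ is injective near $h(u_1)$ and near $h(u_2)$. As $t\to0$, we have $a(t,u)\to u$ and $b(t,u)\to h(u)$ uniformly in $u$. For small $t$, the function $u\mapsto h(a(t,u))-b(t,u)$ therefore vanishes at $u_1$ and $u_2$. Integrating its derivative yields
$$
\int_{u_1}^{u_2}e^{\mathrm itQ(u)}\{h'(a(t,u))-h'(u)\}\,du=0. \tag{A.1}
$$

Let $\epsilon(t)=\max\{t,|a(t,1/2)-1/2|\}$. Choose $t_l\downarrow0$ such that
$$
\frac{a(t_l,1/2)-1/2}{\epsilon(t_l)}\to c_0\in\mathbb C,\qquad \frac{t_l}{\epsilon(t_l)}\to c_1\ge0 .
$$
Then $\max(|c_0|,c_1)=1$. Since $Q$ is locally bounded, we have, locally uniformly on $(0,1)$,
$$
\frac{a(t_l,u)-u}{\epsilon(t_l)}\to\chi(u):=c_0+\mathrm ic_1\int_{1/2}^uQ(v)\,dv .
$$
Dividing (A.1) by $\epsilon(t_l)$ and passing to the limit gives $\int_{u_1}^{u_2}h''\chi=0$ for all $u_1<u_2$ in $\mathcal U$.

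If $c_1=0$, then $\chi$ is a nonzero constant. If $c_1>0$, then $\operatorname{Im}\chi$ is strictly decreasing near $0$. In either case the real or the imaginary part of $\chi$ has a constant nonzero sign on some interval $(0,u_0)$. Hence $h''$ vanishes somewhere between any two points of $\mathcal U\cap(0,u_0)$, and its zeros accumulate at $0$.

Let $j$ be the order of the zero of $g_2$ at the origin. Near $0$ we can write $g_2(z)=\gamma_2(z)^j$ and $g_1(z^j)=\gamma_1(z)^j$, with $\gamma_1,\gamma_2$ holomorphic, positive for small $z>0$, and $\gamma_2'(0)\ne0$. Then $h(z^j)=\gamma_2^{-1}(\gamma_1(z))$ is holomorphic at $0$, so $h''(z^j)$ is meromorphic at $0$. Its zeros accumulate there, so it vanishes identically. Thus $h$ is affine near $0$. ∎

### A.2. Proof of Theorem 2.2

We have $F=\phi\circ H$ and $J^{-1}=K^{-1}\circ\phi$. Hence $U_i=\phi(V_i)$ is the chain of Lemma A.1, with $p=0$ and $U_0=\phi(v)$. This gives the convergence and the formula. If $f$ is a continuous solution of (2.2) with $f(0)=0$ and $f(1)=1$, then $f(v)=\lim_i\mathbb E_vf(V_i)=\phi(v)$. The last assertion follows from (1.2). ∎

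### A.3. Proofs of Theorem 2.3 and Corollary 2.4

Put $\phi_l=g_l^{-1}$, $c_l=1-\phi_l(1/2)$ and $f_l=(1-\phi_l)/c_l$. By Helly's theorem, every subsequence has a further subsequence along which $f_l$ converges pointwise to a nonincreasing function with values in $[0,\infty]$. We work along the latter. Let $f$ be the right-continuous version of the limit, and set $b=f(0)$ and $b'=\lim 1/c_l$. Then $1\le b\le b'\le\infty$ and $f(1/2)\le1$.

We first show that $b<\infty$. By (2.2), $f_l(J_l(y'))=\mathbb Ef_l(H_l(y'Z))$. Moreover $J_l\to J$ everywhere and $H_l\to H$ almost everywhere. For $y'>y$, monotonicity and Fatou's lemma give $f(J(y))\ge\mathbb Ef(H(y'Z))$. Letting $y'\downarrow y$ shows that $f(V_i)$, with $V_0=1/2$, is a nonnegative supermartingale. Fatou's lemma and Theorem 2.2 yield $b\{1-\phi(1/2)\}\le1$.

Next we show that $b=b'$. Suppose that $b<t<b'$. For each $v>0$ we eventually have $f_l(v)<t$, so $g_l(1-c_lt)\to0$. On the other hand $g_l(1-c_l)=1/2$, and Jensen's inequality gives
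$$
g_l(1-c_lt)\ge2^{-a_l},\qquad 1\le a_l=\frac{\ln(1-c_lt)}{\ln(1-c_l)}\le\frac{t}{1-c_lt}.
$$
The exponents are bounded because $c_lt\to t/b'<1$. This is a contradiction.

It follows that $\phi_l$ converges pointwise to a nondecreasing concave function $\phi_\infty$ with $\phi_\infty(0+)=0$ and $\phi_\infty(1)=1$. This function is continuous, so the convergence is uniform. Hence $\phi_\infty$ solves (2.2), and $\phi_\infty=\phi$ by Theorem 2.2. This proves Theorem 2.3.

For the corollary, enumerate the pairs $(g,F)$ whose laws have finitely many positive rational atoms with rational masses. Measure the fit of a pair by the sum of two Lévy distances, from its laws of $S$ and $M$ to the empirical ones. Let $(g_n,F_n)$ be the first pair whose fit is within $1/n$ of the infimum.

Such pairs approximate every model, so the infimum tends to zero almost surely. By Theorem 2.3, $g_n^{-1}\to\phi$ uniformly. Hence $g_n\to g$, which implies convergence of the laws of the counts in total variation. Also $g_n^{-1}\circ F_{\mathbf M,n}\to F_{\mathbf X}$ uniformly. ∎

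### A.4. Proof of Theorem 3.1

We write the estimation error as a sum of local errors along the empirical chain. We then bound the occupation times of that chain by the standard drift method (Meyn and Tweedie, 2009).

#### A.4.1. Notation and general setting

The positive constants $c,C$ may change from line to line. They depend only on $\lambda,m,d$ and the auxiliary parameters in the statement being proved, and $n$ is large in terms of the same quantities. We write $\mathbb E_Z$ for expectation over $Z$ with the data fixed.

For $u\in[0,1]$ put $u_-=u$, $u_+=1-u$ and $\langle u\rangle=\min(u,1-u)$. Thus $F_-=F$ and $F_+=1-F$, and similarly for $H,J,K$. Set
$$
\psi_-(t)=\phi(t),\qquad\psi_+(t)=1-\phi(1-t),
$$
so that $F_\pm=\psi_\pm\circ H_\pm$ and $K_\pm=\psi_\pm\circ J_\pm$.

The function $\psi_+$ is convex, with $\psi_+(t)\le t$. By Condition 3.1(iii), $\psi_-(t)\le(\lambda t)^{1/m}$. With $\mathcal T_n=\{2^{-j}:j\ge1,\ 2^{-j}\ge1/n\}$, it follows that
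$$
\sum_{t\in\mathcal T_n}\frac{\psi_\pm(t)}{\sqrt{nt}}\le C\delta_n. \tag{A.2}
$$

If $|\ell(u')-\ell(u)|\le z$, then $u'_\pm/u_\pm\in[e^{-z},e^z]$. Condition 3.1(ii) therefore gives
$$
|\phi(v')-\phi(v)|\le C\langle\phi(v)\rangle\frac{|v'-v|}{\langle v\rangle}\qquad\text{if }|v'-v|\le\langle v\rangle/2, \tag{A.3}
$$
$$
\psi_\pm(t)\le C(t/s)^\lambda\psi_\pm(s),\qquad\psi_\pm(s)\ge cs^\lambda,\qquad0<s\le t\le1/2. \tag{A.4}
$$
The last inequality uses $\langle\phi(1/2)\rangle\ge c$. This follows from (ii), since $\phi(1/2)\ge1/2\ge\phi(2^{-m}/\lambda)$.

We also use a maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). If the union of a pointwise measurable VC class of sets has probability at most $t$, then the empirical measure satisfies
$$
\mathbb E\sup_B|P_n(B)-P(B)|\le C\sqrt{t/n}, \tag{A.5}
$$
where $B$ ranges over the class and $C$ depends only on its VC index.

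#### A.4.2. Preliminary results

**Lemma A.2.** *Let $q,u_0\in(0,1)$. Under Condition 3.1(i), there is $c>0$ such that*
$$
\mathbb E\{F_\pm(yZ)^q\}\le(1-c)K_\pm(y)^q\qquad\text{whenever }K_\pm(y)\le u_0.
$$

*Proof.* Let $u=K_\pm(y)$, which we may assume positive. For every $z>0$, monotonicity gives
$$
K_-(y)\ge e^{-z}F_-(yz),\qquad K_+(y)\ge(1-e^{-z})F_+(yz).
$$
Choose $z$ so that the relevant factor exceeds $u_0$. Then $\ell(F_\pm(yz))\le\ln u+C$. Applying (i) a fixed number $j$ of times gives $F_\pm(yz\lambda^{\pm j})\le u/2$.

Hence $W=F_\pm(yZ)/u$ has mean one and satisfies $\mathbb P(W\le1/2)\ge c$. The variable $1+q(W-1)-W^q$ is nonnegative, and it is bounded away from zero on $\{W\le1/2\}$. Taking its expectation proves the claim. ∎

Put $D=\widehat\phi_n\circ H_n-F$.

**Proposition A.3.** *Assume Condition 3.1 and let $q,\varepsilon\in(0,1)$. There are events $\Omega_n$ of probability at least $1-\varepsilon$ such that, for $s\in[1/n,1/2]$ and either sign,*
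$$
\begin{aligned}
&\mathbb E\Bigl[\mathbf 1_{\Omega_n}\Bigl\{\sup_{v_\pm\le s}|\widehat\phi_n(v)-\phi(v)|+\sup_{H_\pm(x)\le s}|D(x)|\Bigr\}\Bigr]\\
&\qquad\le C\sum_{t\in\mathcal T_n}\frac{\psi_\pm(t)}{\sqrt{nt}}\min\Bigl\{1,\frac{\psi_\pm(s)}{\psi_\pm(t)}\Bigr\}^q+C\psi_\pm(s)^q\delta_n .
\end{aligned}
$$

*Proof.* *Step 1: representation of the error.* Let $T_n=J_n^{-1}\circ H_n$. Consider the chain on $[0,\infty]$ with transition operator $\widehat Pf(x)=\mathbb E_Zf(T_n(x)Z)$. It moves from $[0,M_{(1)})$ to $0$ and from $[M_{(n)},\infty]$ to $\infty$. Since $T_n$ takes finitely many values, absorption is certain.

Define $r=K\circ T_n-F$. The function $\widehat\phi_n\circ H_n$ is harmonic for $\widehat P$, while $\widehat PF=F+r$. Both $D$ and $r$ vanish at $0$ and $\infty$. Consequently,
$$
D=\widehat PD+r=\sum_{i\ge0}\widehat P^{\,i}r. \tag{A.6}
$$
Conditioning on the first step also gives
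$$
\widehat\phi_n(v)-\phi(v)=\mathbb E_ZD(yZ)+\{K(y)-\phi(v)\},\qquad y=J_n^{-1}(v). \tag{A.7}
$$

*Step 2: the event $\Omega_n$.* Let
$$
\Delta(t)=\sup_{\langle H(x)\rangle\le t}|H_n(x)-H(x)|+\sup_{\langle J(y)\rangle\le t}|J_n(y)-J(y)|.
$$
The variables $S_i/Z_i$ have distribution function $J$. Given the data, the conditional mean of their empirical distribution function is $J_n$. Thus (A.5) and Jensen's inequality give
$$
\mathbb E\Delta(t)\le C\sqrt{t/n}. \tag{A.8}
$$
In particular, $\sum_{j\ge0}2^{-3j/4}n\Delta(2^j/n)$ has bounded mean. Let $\Omega_n$ be the event on which
$$
n\Delta(t)\le R(nt)^{3/4}\ \text{ for all }t\ge1/n,\qquad H(M_{(1)})\ge\frac1{Rn},\qquad1-H(M_{(n)}-)\ge\frac1{Rn}.
$$
By Markov's inequality and a union bound, $\mathbb P(\Omega_n)\ge1-\varepsilon$ for a large constant $R$. We work on $\Omega_n$ from now on.

*Step 3: local errors.* For $x\in(0,\infty)$ put $v=H(x)$ and $v'=J(T_n(x))$, so that $r(x)=\phi(v')-\phi(v)$. Since $J_n(T_n(x))=H_n(x)$,
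$$
|v'-v|\le\Delta(\langle v\rangle)+\Delta(\langle v'\rangle). \tag{A.9}
$$
For every $\theta>0$ we have $\Delta(t)\le\theta t+C_\theta/n$ for all $t\ge0$. Combining this with $\langle v'\rangle\le\langle v\rangle+|v'-v|$ and renaming $\theta$, we obtain
$$
|v'-v|\le\theta\langle v\rangle+C_\theta/n\qquad\text{for every }\theta>0. \tag{A.10}
$$

Let $t_n$ be the power of $2$ in $[\kappa/n,2\kappa/n)$. By (A.10) and (A.3), a large constant $\kappa$ makes $|v'-v|/\langle v\rangle$ and $|r(x)|/\langle F(x)\rangle$ as small as we wish whenever $\langle H(x)\rangle>t_n$. Also, $F_\pm(x)\le1-c$ whenever $H_\pm(x)\le1/2$. By Lemma A.2 we can therefore fix $\kappa\geq1$ so that both ratios are at most $1/2$ and
$$
\widehat P(F_\pm^q)(x)\le(1-c)F_\pm(x)^q\qquad\text{if }t_n<H_\pm(x)\le1/2. \tag{A.11}
$$

Cover $(0,\infty)$ by its subsets
$$
I_\pm(t_n)=\{H_\pm\le t_n\},\qquad I_\pm(t)=\{t/2<H_\pm\le t\},\quad t\in\mathcal T_n,\ t>t_n,
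$$
and put $b_\pm=\psi_\pm(t_n)$. On $I_\pm(t)$ with $t>t_n$, (A.3) and (A.9) give $|r|\le C\psi_\pm(t)\Delta(2t)/t$. On $I_\pm(t_n)$, (A.10) and (A.4) give
$$
K_\pm(T_n(x))\le Cb_\pm, \tag{A.12}
$$
and hence $|r|\le Cb_\pm$. In both cases, by (A.8),
$$
\mathbb E\Bigl[\mathbf 1_{\Omega_n}\sup_{I_\pm(t)}|r|\Bigr]\le C\frac{\psi_\pm(t)}{\sqrt{nt}}. \tag{A.13}
$$

Inequality (A.9) also holds for arbitrary $v\in[0,1]$ and $v'=J(J_n^{-1}(v))$. So (A.10) holds for this pair too, and the term in braces in (A.7) obeys (A.13) on the corresponding ranges of $v_\pm$.

*Step 4: occupation times.* Let $\nu(x,I)=\sum_{i\ge0}\widehat P^{\,i}\mathbf 1_I(x)$ be the expected number of visits to $I$.

Take $x\in I_\pm(t_n)$ and $y=T_n(x)$. If $y\in\{0,\infty\}$, the chain is absorbed at the next step. Otherwise (A.12) gives $F_\pm(y)\le eK_\pm(y)\le Cb_\pm\le1/2$. By the definition of $\Omega_n$ and (A.4),
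$$
F_-(M_{(1)})\ge cb_-,\qquad F_+(M_{(n)}-)\ge cb_+ .
$$
Condition 3.1(i) now provides a fixed $j$ such that $y\lambda^{-j}<M_{(1)}$ for the minus sign, and $y\lambda^j\ge M_{(n)}$ for the plus sign. The chain is thus absorbed within two steps with probability at least $c$. By the Markov property, $\nu(\cdot,I_\pm(t_n))\le C$.

Next let $t>t_n$, $a=\psi_\pm(t)$ and $f=\min(F_\pm,a)^q$. We claim that
$$
\widehat Pf\le f-ca^q\mathbf 1_{I_\pm(t)}+Cb_\pm^q\mathbf 1_{I_\pm(t_n)}. \tag{A.14}
$$
This is clear at the absorbing states. Where $H_\pm>t$, the function $f$ equals its maximum. Where $t_n<H_\pm\le t$, use (A.11) and the bound $F_\pm\ge ca$ on $I_\pm(t)$, which follows from (A.4). On $I_\pm(t_n)$, use Jensen's inequality and (A.12). This proves the claim.

Summing (A.14) along the chain gives $ca^q\nu(x,I_\pm(t))\le f(x)+Cb_\pm^q$. Thus, for all $t\ge t_n$ in $\mathcal T_n$,
$$
\nu(x,I_\pm(t))\le C\min\Bigl\{1,\frac{F_\pm(x)+b_\pm}{\psi_\pm(t)}\Bigr\}^q. \tag{A.15}
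$$

The sets with the opposite sign lie in $\{H_\pm\ge1/2\}$. Apply optional stopping to (A.14) with $t=1/2$, for which $a\ge c$. The probability of reaching $\{H_\pm\ge1/2\}$ from $x$ is then at most $C\{F_\pm(x)+b_\pm\}^q$. Since $\nu(\cdot,I_\mp(t))\le C$ by (A.15), the strong Markov property yields
$$
\nu(x,I_\mp(t))\le C\{F_\pm(x)+b_\pm\}^q. \tag{A.16}
$$

*Step 5: conclusion.* By (A.6), $|D(x)|\le\sum_I\nu(x,I)\sup_I|r|$, where $I$ runs over the cover. If $H_\pm(x)\le s$, then $F_\pm(x)+b_\pm\le C\psi_\pm(s)$. The bound for $D$ follows from (A.15), (A.16), (A.13) and (A.2).

If $v_\pm\le s$ and $y=J_n^{-1}(v)$, then $K_\pm(y)+b_\pm\le C\psi_\pm(s)$ by (A.10) and (A.4). The right-hand sides of (A.15) and (A.16) are concave in $F_\pm(x)$, and $\mathbb E_ZF_\pm(yZ)=K_\pm(y)$. Jensen's inequality therefore gives the same bound for the first term of (A.7). The second term is covered by the end of Step 3. It involves only values $t\le Cs$, for which the minimum in the statement is at least $c$. ∎

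#### A.4.3. The upper bound

Take $s=1/2$ in Proposition A.3, with both signs, and use (A.2). This gives $\|\widehat\phi_n-\phi\|_\infty=O_P(\delta_n)$.

Now put $v=F_{\mathbf M}(\mathbf x)$ and $\hat v=F_{\mathbf M,n}(\mathbf x)$. If $v\ge1/n$, concavity gives $|\phi(\hat v)-\phi(v)|\le\phi(v)|\hat v-v|/v$. The mean of this bound is at most $\phi(v)/\sqrt{nv}\le C\delta_n$. If $v<1/n$, Jensen's inequality gives $\mathbb E|\phi(\hat v)-\phi(v)|\le2\phi(1/n)\le C\delta_n$. Part 1 follows.

#### A.4.4. The lower bound

We use Le Cam's two-point method (Tsybakov, 2009, Ch. 2). If two sample laws are within total variation distance $1/2$, then under one of them any estimator errs by at least half the distance between the parameters with probability at least $1/4$. We take all components of $\mathbf X$ equal.

For $m=1$, compare $N=1$ with exponential observations of means $1$ and $1+cn^{-1/2}$. This gives the bound for $F(1)$. For $\phi(1/2)$, take standard exponential observations and $N\in\{1,2\}$, with $\mathbb P(N=1)$ equal to $1/2$ or $1/2+cn^{-1/2}$. In both cases the squared Hellinger distance for a fully observed block is $O(c^2/n)$.

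Let $m\ge2$, $a=1/m$ and $0\le\beta\le1/4$. By Stieltjes inversion, $\{(1+\beta z)/(1+z)\}^a$ is the Laplace transform of a distribution function $B_\beta$ with an atom $\beta^a$ at zero and density
$$
f_\beta(x)=\frac{\sin\pi a}{\pi}\int_1^{1/\beta}e^{-tx}\Bigl(\frac{1-\beta t}{t-1}\Bigr)^a dt,\qquad x>0.
$$
Here $f_0$ is the Gamma density with shape $a$. Draw $m$ variables from $B_\beta$, condition on their not all being zero, and discard the zeros. This defines a model with a zero-truncated binomial count, in which
$$
F_\beta=\frac{B_\beta-\beta^a}{1-\beta^a},\qquad\phi_\beta(v)=\frac{\{\beta+(1-\beta)v\}^a-\beta^a}{1-\beta^a}.
$$
Since $(1+\beta z)/(1+z)=\beta+(1-\beta)/(1+z)$, the total is standard exponential for every $\beta$.

These models satisfy Condition 3.1 with a common $\lambda$. Parts (ii) and (iii) follow from $N\le m$, since $ug'(u)\ge g(u)$ and $1-g(u)\le m(1-u)$. For (i), the formula for $f_\beta$ shows that $F_\beta(x)$ is of order $\min(x^a,x\beta^{a-1})$ on $(0,1]$, uniformly in $\beta$. So there is a constant $t>1$ with $F_\beta(tx)\ge eF_\beta(x)$ for $x\le1/t$. Moreover, $e^xf_\beta(x)$ is decreasing, so $1-F_\beta(x+1)\le e^{-1}\{1-F_\beta(x)\}$. Thus (i) holds with $\lambda=t+1$.

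It remains to compare the maxima. The inequality $\max(1-\beta t,0)^a\ge1-\beta t$ gives
$$
0\le f_0(x)-f_\beta(x)\le-\beta f_0'(x)\le\beta(1+1/x)f_0(x).
$$
Integrating the first two inequalities over $(x,\infty)$, and using that $f_0$ decreases, we get
$$
0\le B_\beta(x)-B_0(x)\le\beta f_0(x)\le\beta B_0(x)/x.
$$
The maximum has density $h_\beta=mB_\beta^{m-1}f_\beta/(1-\beta)$. Hence $|h_\beta/h_0-1|\le C\beta(1+1/x)$ for $x\ge\beta$, and both densities give mass $O(\beta)$ to $(0,\beta)$. Since $h_0$ is bounded, the squared Hellinger distance between $h_\beta$ and $h_0$ is $O(\beta)$.

For $\beta=c/n$ with $c$ small, the sample laws are therefore within total variation distance $1/2$. Yet $F_0(1)-F_\beta(1)$ and $\phi_0(1/2)-\phi_\beta(1/2)$ are both of exact order $\beta^a$, that is, of order $n^{-1/m}$. ∎

### A.5. Proof of Theorem 3.2

Here $\phi$ is continuously differentiable on $[0,1]$, with $\phi'\le\lambda$. Lower orthants and the monotone functions $x\mapsto e^{-x/y}$ form Donsker classes. Hence $(\mathbb B,\mathbb B_S)$ exists, and $\mathbb B_S$ is continuous on $[0,\infty]$.

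Let $T=J^{-1}\circ H$ and $Pf(x)=\mathbb E_Zf(T(x)Z)$. Since $K\circ T=F$, Lemma A.2 gives, for each $q\in(0,1)$,
$$
P\langle F\rangle^q\le(1-c)\langle F\rangle^q. \tag{A.17}
$$
Passing to the limit in (A.8) and summing over dyadic $t$ shows that $|\zeta|\le W\langle H\rangle^{1/4}$ for a finite random variable $W$. By (A.4), $|\zeta|\le CW\langle F\rangle^{1/(4\lambda)}$. So (A.17) shows that $\mathbb D=\sum_{i\ge0}P^i\zeta$ converges uniformly and tends to zero at $0$ and $\infty$. Since
$$
\mathbb G(v)=\mathbb E_Z\mathbb D(J^{-1}(v)Z)-\phi'(v)\mathbb B_S(J^{-1}(v)),
$$
the assertions about $\mathbb G$ follow.

Let $\mathcal X_s=\{x:\langle H(x)\rangle>s\}$. Call a sequence of processes $Y_n$ *negligible at the boundary* if
$$
\lim_{s\downarrow0}\limsup_{n\to\infty}\mathbb P\Bigl(\sup_{x\notin\mathcal X_s}|Y_n(x)|>\theta\Bigr)=0\qquad\text{for all }\theta>0.
$$
For processes indexed by $v$, use the set $\{\langle v\rangle\le s\}$ instead.

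Since $\psi_\pm(t)\le\lambda t$, the bound in Proposition A.3 with $q=1/4$ is at most $Cs^{1/4}n^{-1/2}$. Thus $\sqrt nD$ and $\sqrt n(\widehat\phi_n-\phi)$ are bounded in probability and negligible at the boundary. By (A.17) and Markov's inequality,
$$
|P^lD(x)|\le\sup_{x'\notin\mathcal X_s}|D(x')|+C_s(1-c)^l\langle F(x)\rangle^{1/2}\|D\|_\infty. \tag{A.18}
$$
Hence $\sqrt nPD$ is negligible at the boundary, and the same argument applies to $v\mapsto\sqrt n\,\mathbb E_ZD(J^{-1}(v)Z)$. By (A.8), the property also holds for
$$
\zeta_n=\sqrt n\,(\phi'\circ H)\{(H_n-H)-(J_n-J)\circ T\}.
$$

On a fixed $\mathcal X_s$, we have $T_n/T\to1$ uniformly in probability. The laws of $T_n(x)Z$ and $T(x)Z$ then approach each other in total variation, so $\sqrt n(\widehat P-P)D=o_P(1)$ uniformly there. Asymptotic equicontinuity of $\sqrt n(J_n-J)$ and the mean value theorem give $\sqrt n\,r=\zeta_n+o_P(1)$ on the same set.

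By (A.6) and negligibility at the boundary, $\sqrt n(D-PD)=\zeta_n+o_P(1)$ uniformly on $[0,\infty]$. For each fixed $l$, it follows that
$$
\sqrt nD=\sum_{i<l}P^i\zeta_n+\sqrt nP^lD+o_P(1).
$$
The finite sum is a bounded linear image of the empirical processes, so it converges weakly to $\sum_{i<l}P^i\zeta$. By (A.18), $\sqrt n\|P^lD\|_\infty$ vanishes in probability when first $n\to\infty$ and then $l\to\infty$. Testing against bounded Lipschitz functions gives $\sqrt nD\rightsquigarrow\mathbb D$, jointly with the empirical processes.

Apply the same splitting into interior and boundary to (A.7). Uniformly in $v$,
$$
\sqrt n\{\widehat\phi_n(v)-\phi(v)\}=\sqrt n\,\mathbb E_ZD(J^{-1}(v)Z)-\phi'(v)\sqrt n(J_n-J)(J^{-1}(v))+o_P(1).
$$
This proves the first limit. The second follows from the continuity of $\mathbb G$ and $\phi'$ and the identity
$$
\widehat F_{\mathbf X,n}-F_{\mathbf X}=(\widehat\phi_n-\phi)\circ F_{\mathbf M,n}+(\phi\circ F_{\mathbf M,n}-\phi\circ F_{\mathbf M}).\qquad∎
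$$

### A.6. Proof of Theorem 4.1

Put $s=k/n$ and $\varepsilon_n=k^{-1/2}+s^{-\eta}\delta_n$. Then $\psi_+(s)=w$, and $s\to0$ by (A.4). Also $\varepsilon_n\to0$, since $n^\eta\delta_n\to0$.

Apply Proposition A.3 with the plus sign, at the point $4ds$, and with $q=1-\eta/\lambda$. For $t\le4ds$, convexity and (A.4) give $\psi_+(t)\le Cwt/s$. These terms of the sum contribute at most $Cwk^{-1/2}$. For $t>4ds$, each term is at most $Cw(t/s)^\eta(nt)^{-1/2}$ by (A.4). As $\eta<1/2$, these terms also contribute at most $Cwk^{-1/2}$. Finally, $w^q\delta_n\le Cws^{-\eta}\delta_n$. Hence
$$
\sup_{v\ge1-4ds}|\widehat\phi_n(v)-\phi(v)|=O_P(w\varepsilon_n).
$$

Let $\mathcal R=\{\mathbf x\in(-\infty,\infty]^d:F_{\mathbf X}(\mathbf x)\ge1-2dw\}$. By concavity of $u\mapsto1-g(1-u)$, we have $1-F_{\mathbf M}\le2ds$ on $\mathcal R$. The union of the events $\{\mathbf M\not\le\mathbf x\}$, $\mathbf x\in\mathcal R$, thus has probability at most $2d^2s$. By (A.5),
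$$
\sup_{\mathcal R}|F_{\mathbf M,n}-F_{\mathbf M}|=O_P(sk^{-1/2}).
$$
By convexity, $\psi_+$ is Lipschitz on $[0,4ds]$ with constant $\psi_+(8ds)/(4ds)\le Cw/s$. Therefore
$$
e_n:=\sup_{\mathcal R}|\widehat F_{\mathbf X,n}-F_{\mathbf X}|=O_P(w\varepsilon_n).
$$

Work on the event $\{e_n<w\}$, whose probability tends to one. Let $F_j$ be the margins of $F_{\mathbf X}$, and put $\hat x_j=\widehat F_{j,n}^\leftarrow(e^{-wt_j})$. At a point where $F_j=1-2w$, we have $\widehat F_{j,n}<1-w\le e^{-wt_j}$. So $\hat x_j$ lies to the right of that point, and $\hat{\mathbf x}\in\mathcal R$.

Since $\widehat F_{j,n}(\hat x_j-)\le e^{-wt_j}\le\widehat F_{j,n}(\hat x_j)$ and $F_j$ is continuous, $|F_j(\hat x_j)-e^{-wt_j}|\le e_n$. Copulas are 1-Lipschitz in each argument, so
$$
|\widehat F_{\mathbf X,n}(\hat{\mathbf x})-C_{\mathbf X}(e^{-wt_1},\dots,e^{-wt_d})|\le(d+1)e_n .
$$
The copula value is at least $1-w$. Taking logarithms and dividing by $w$ completes the proof. ∎

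### A.7. Proof of Theorem 4.2

For the stated $w$ we have $k\ge n^{2\rho/(2\rho+\alpha)}/\lambda$. Thus $k^{-1/2}$ and the bias $\lambda w^\rho$ are of the claimed order or smaller. The assumption on $m$ gives $\rho/(2\rho+\alpha)<1/\max(m,2)$, so $n^\eta\delta_n$ is of smaller order for small $\eta$. Part 1 follows from Theorem 4.1.

For part 2, take $g(u)=1-(1-u)^\alpha$, for which $\mathbb P(N=1)=\alpha$. Let $\tau=n^{1/(2\rho+\alpha)}$ and $\beta\in\{0,\tau^{-\rho}\}$. Let $X$ be unit Fréchet, and let $Y$ be independent of $X$ with
$$
\mathbb P(Y\le y)=\exp\{-1/y-\beta/\max(y,\tau)\},\qquad y>0.
$$
Set $X^{(2)}=\max(X,Y)$ and $X^{(j)}=X$ for $j\ne2$. Both models lie in a domain of attraction. They satisfy Condition 3.1 for large $\lambda$, by Remark 3.1.

Write $t^*=\max_{j\ne2}t_j$. A direct computation gives
$$
A_w(\mathbf t)=t_2+\max(t^*-z,0),\qquad\text{where }z\geq0\text{ solves }2z+\beta\min\{z,1/(w\tau)\}=t_2 .
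$$
We always have $t_2/(2+\beta)\le z\le t_2/2$, with equality on the left if $w\le1/\tau$. Hence
$$
A(\mathbf t)=t_2+\max\{t^*-t_2/(2+\beta),0\},\qquad\|A_w-A\|_\infty\le\beta\,\mathbf 1(w>1/\tau)\le w^\rho .
$$
Both models therefore belong to $\mathcal P(\lambda,m,\alpha,\rho)$. Their Pickands functions differ by at least $\tau^{-\rho}/12$ at $(1/2,1/2,0,\dots,0)$.

Reveal, for each block, the count $N$, all first components, and the maximum $Y^*$ of the $N$ copies of $Y$. These determine $(N,S,\mathbf M)$, and only the conditional law of $Y^*$ given $N$ depends on $\beta$. Under $\beta=0$ and given $N=j$, the variable $1/Y^*$ is exponential with rate $j$. The conditional Kullback–Leibler divergence between the two models, with $\beta=\tau^{-\rho}$, is thus
$$
\mathbb E_0\Bigl\{\frac{j\beta}{\max(Y^*,\tau)}-\ln(1+\beta)\mathbf 1(Y^*>\tau)\Bigm|N=j\Bigr\}=\{\beta-\ln(1+\beta)\}(1-e^{-j/\tau}).
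$$
Its mean over $N$ is at most $\beta^2\tau^{-\alpha}/2=1/(2n)$. By Pinsker's inequality, the two sample laws are within total variation distance $1/2$. The two-point method gives the lower bound $\tau^{-\rho}=n^{-\rho/(2\rho+\alpha)}$. ∎

## References

Belomestny, D., Morozova, E. and Panov, V. (2024). Decompounding under general mixing distributions. arXiv:2405.05419.

Bøgsted, M. and Pitts, S. M. (2010). Decompounding random sums: a nonparametric approach. *Ann. Inst. Statist. Math.* **62** 855–872.

Boyles, R. A. and Samaniego, F. J. (1986). Estimating a distribution function based on nomination sampling. *J. Amer. Statist. Assoc.* **81** 1039–1045.

Buchmann, B. and Grübel, R. (2003). Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.* **31** 1054–1074.

Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *J. Multivariate Anal.* **64** 25–47.

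Guerre, E. and Luo, Y. (2019, revised 2026). Nonparametric identification of first-price auction with unobserved competition: a density discontinuity framework. arXiv:1908.05476.

Hashorva, E., Padoan, S. A. and Rizzelli, S. (2021). Multivariate extremes over a random number of observations. *Scand. J. Stat.* **48** 845–880. arXiv:1712.09577.

Kelisky, R. P. and Rivlin, T. J. (1967). Iterates of Bernstein polynomials. *Pacific J. Math.* **21** 511–520.

Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Song, U. (2004). Nonparametric estimation of an eBay auction model with an unknown number of bidders. Working paper, University of British Columbia.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
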